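# Facial reduction and error bounds deteriorate under direct products of cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** One facial reduction step regularizes every feasible problem over a second-order cone, and Waki and Muramatsu bounded the number of steps for a product of $q$ such cones by a function of $q$. We show that the one-step property alone gives no such bound. For every odd $n=2k+1\ge3$ we construct a cone $\mathcal J\subset\mathbb R^n$, defined by a tridiagonal linear matrix inequality, over which every feasible problem has singularity degree at most one and a Hölder error bound with exponent $1/2$ on bounded sets. Over $\mathcal J\times\mathcal J$, the worst-case singularity degree is $n$. We determine the worst-case Hölder exponent of every power of $\mathcal J$. It is $1/(4k)$ for two factors and exponentially small in $k$ for three. We also prove that if all feasible problems over a closed convex cone $\mathcal K\subseteq\mathbb R^n$ have singularity degree at most $r$, where $r\ge1$, then those over $\mathcal K^q$ have singularity degree at most $q\lfloor r(n-1)/(r+1)\rfloor+1$. For all $n,r\ge1$ and $q\ge2$, some cone attains this bound.

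**Key words:** Facial reduction, singularity degree, direct product, Hölder error bound.

## 1. Introduction

Let $\mathcal K\subseteq\mathbb R^n$ be a closed convex cone. We study the conic program

$$\sup\{b^Ty\mid c-A^Ty\in\mathcal K\}\tag{1}$$

through its set of slacks $\mathcal A\cap\mathcal K$, where $\mathcal A=c+\operatorname{range}A^T$. All problems in this paper are feasible. We write $\mathcal K_{\min}$ for the smallest face of $\mathcal K$ containing $\mathcal A\cap\mathcal K$.

The Facial Reduction Algorithm (FRA) of Borwein and Wolkowicz [1], in the form given by Waki and Muramatsu [14], starts from $\mathcal F_0=\mathcal K$ and generates

$$w_j\in\mathcal F_{j-1}^*,\qquad \mathcal F_j=\mathcal F_{j-1}\cap w_j^\perp ,\tag{2}$$

with all $w_j$ in $\mathcal A^\perp=\ker A\cap\ker c^T$, until it reaches $\mathcal K_{\min}$. The least possible number of steps is the *singularity degree* $\operatorname{sd}(\mathcal A,\mathcal K)$. The variant FRA-CE of [14], which is dual to the conic expansion method of Luo, Sturm and Zhang [8], reaches $\mathcal K_{\min}$ in this number of steps; see [6, Section 5.4].

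We attach two worst-case quantities to the cone. The first is

$$d(\mathcal K)=\max\{\operatorname{sd}(\mathcal A,\mathcal K)\mid \mathcal A\cap\mathcal K\ne\emptyset\}.$$

The second, $\gamma(\mathcal K)$, is the supremum of those $\gamma\in[0,1]$ for which the following holds: for every affine set $\mathcal A$ meeting $\mathcal K$ and every bounded set $\Omega$, there is a constant $C$ with

$$\operatorname{dist}(x,\mathcal A\cap\mathcal K)\le C\bigl(\operatorname{dist}(x,\mathcal A)+\operatorname{dist}(x,\mathcal K)\bigr)^{\gamma}\qquad(x\in\Omega).\tag{3}$$

Waki and Muramatsu proved that one step suffices for the nonnegative orthant and for a single second-order cone. They then obtained the bound $2q-1$ for a product of $q$ second-order cones, whatever their dimensions [14, Theorems 4.3 and 4.4, Corollary 4.5]. We ask how far this passage from one cone to several can be extended. What does good behavior of *all* problems over $\mathcal K$ imply for problems over $\mathcal K^q$?

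The closest earlier work is by Lourenço, Muramatsu and Tsuchiya [6]. They proved

$$d(\mathcal K_1\times\dots\times\mathcal K_q)\le1+\sum_i\ell_{\rm poly}(\mathcal K_i),$$

where $\ell_{\rm poly}$ is the largest number of nonpolyhedral faces in a chain. This improves $2q-1$ to $q+1$, and it gives $q(n-2)+1$ for arbitrary factors in $\mathbb R^n$, $n\ge2$. They also extended a hard semidefinite instance of Tunçel [13] to products of second-order and semidefinite cones. Their bound, like those of [4, 14], is expressed through chains of faces. It does not relate $d(\mathcal K^q)$ to $d(\mathcal K)$.

Sturm [12] linked the exponent in (3) to the singularity degree for semidefinite cones, and Luo and Sturm [7] included second-order cones. Lourenço [5] and Lindstrom, Lourenço and Pong [3] treat general cones and their products by composing one facial residual function per step. Recent sharpness results [2, 9] concern particular classes of semidefinite systems.

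Our first contribution is an explicit spectrahedral cone $\mathcal J_k\subset\mathbb R^{2k+1}$, for each $k\ge1$, with the following values (Theorems 3.4 and 4.1).

| cone | $d$ | $1/\gamma$ |
|---|---|---|
| $\mathcal J_k$ | $1$ | $2$ |
| $\mathcal J_k^2$ | $2k+1$ | $4k$ |
| $\mathcal J_k^3$ | $3k+1$ | $2\,\mathrm{Fib}_{3k+2}-2$ |
| $\mathcal J_k^q$, $q\ge2$ | $qk+1$ | $2f_{qk}$ |

Here $\mathrm{Fib}_1=\mathrm{Fib}_2=1$ start the Fibonacci sequence, and for given $q\ge1$,

$$f_t=0\quad(t\le0),\qquad f_t=1+\sum_{l=1}^{q-1}f_{t-l}\quad(t\ge1).\tag{4}$$

Thus $\mathcal J_k$ has the same $d$ and $\gamma$ as a nonpolyhedral second-order cone. Yet no function of $d(\mathcal K)$ and $\gamma(\mathcal K)$ bounds $d(\mathcal K\times\mathcal K)$ or $1/\gamma(\mathcal K\times\mathcal K)$, even for spectrahedral cones.

Our second contribution is the best possible bound when the dimension is also given (Theorem 5.3). For $n,r\ge1$ and $q\ge2$, the maximum over closed convex cones satisfies

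$$\max\{d(\mathcal K^q)\mid \mathcal K\subseteq\mathbb R^n,\ d(\mathcal K)\le r\}=q\left\lfloor\frac{r(n-1)}{r+1}\right\rfloor+1 .\tag{5}$$

Section 2 proves the upper bound in (5). Section 3 introduces $\mathcal J_k$, and Section 4 computes the exponents. Section 5 constructs cones attaining (5) for every $r$. Section 6 contains final remarks.

We use standard convex analysis [11] and the following facts. Faces of cones are always nonempty.

- **(F1)** FRA reaches $\mathcal K_{\min}$, and $\mathcal A$ meets $\operatorname{relint}\mathcal K_{\min}$ [14, Section 2].
- **(F2)** A sequence satisfies (2) for a product cone exactly when its components satisfy (2) for the factors. Its faces are the products of the component faces [14, Lemma 2.9], [4, Lemma 1].
- **(F3)** Let $\phi$ and $v\ge0$ be continuous on a compact set, with $\phi>0$ wherever $v=0$. Then $\phi+\lambda v\ge0$ for all large $\lambda$.

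## 2. Reduction sequences over direct products

A *reduction sequence* for $\mathcal K$ is any sequence $w_1,\dots,w_\ell$ satisfying (2). Following [14], step $j$ is *valid* if $\mathcal F_j\ne\mathcal F_{j-1}$ and *void* otherwise. We call an index $j<\ell$ *blocked* if

$$w_{j+1}+\lambda w_j\notin\mathcal F_{j-1}^*\quad\text{for all }\lambda\in\mathbb R.$$

This says that $w_{j+1}$ is a tangent direction, but not a feasible direction, of $\mathcal F_{j-1}^*$ at $w_j$. Such directions are the obstruction in Pataki's closedness criterion [10]. A reduction sequence is *rigid* if all its steps are valid and all indices $j<\ell$ are blocked. We first collect some elementary properties.

**Lemma 2.1.** *If $j$ is blocked, then step $j$ is valid, $\mathcal F_{j+1}\ne\{0\}$, and neither $w_j$ nor $w_{j+1}$ is a linear combination of its predecessors. For a product cone, an index is blocked if and only if it is blocked in some factor.*

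*Proof:* If step $j$ were void, then $w_{j+1}\in\mathcal F_{j-1}^*$. If $\mathcal F_{j+1}=\{0\}$, then (F3), applied on the unit vectors of $\mathcal F_{j-1}$, shows that $j$ is not blocked.

The predecessors of $w_j$ vanish on $\mathcal F_{j-1}$, whereas $w_j$ does not. If $w_{j+1}$ were a combination of its predecessors, some $w_{j+1}+\lambda w_j$ would vanish on $\mathcal F_{j-1}$.

Finally, the relation $w_{j+1}+\lambda w_j\in\mathcal F_{j-1}^*$ persists when $\lambda$ increases. With (F2), this gives the last claim. □

**Lemma 2.2.** *The greatest length of a rigid sequence for $\mathcal K$ is $d(\mathcal K)$. Moreover, $d(\mathcal F)\le d(\mathcal K)$ for every face $\mathcal F$ of $\mathcal K$.*

*Proof:* A shortest run of FRA has no void step. If $w_{j+1}+\lambda w_j\in\mathcal F_{j-1}^*$, then the single vector $w_{j+1}+(\lambda+1)w_j$ leads from $\mathcal F_{j-1}$ to $\mathcal F_{j+1}$. Hence a shortest run is rigid.

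Conversely, let $w_1,\dots,w_\ell$ be rigid and put $\mathcal A=\{w_1,\dots,w_\ell\}^\perp$. Then $\mathcal K_{\min}=\mathcal F_\ell$. Let $w=\sum_{i\le p}\alpha_iw_i\in\mathcal F_j^*$ with $\alpha_p\neq0$, and suppose $p\ge j+2$. Restricting $w$ to $\mathcal F_{p-1}$ gives $\alpha_p>0$. Restricting it to $\mathcal F_{p-2}$ then shows that $p-1$ is not blocked, a contradiction. So FRA can move from $\mathcal F_j$ only to $\mathcal F_j$ or $\mathcal F_{j+1}$, and $\operatorname{sd}(\mathcal A,\mathcal K)=\ell$.

In particular, $d(\mathcal F)$ is attained at a linear subspace $\mathcal A$. The pair $(\mathcal A\cap\operatorname{span}\mathcal F,\mathcal K)$ has the same slacks and minimal face as $(\mathcal A,\mathcal F)$. A run of FRA for the former uses vectors in $\mathcal A^\perp+\mathcal F^\perp$. Discarding their $\mathcal F^\perp$ parts and intersecting all faces with $\mathcal F$ gives a run for the latter. □

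**Theorem 2.3.** *Let $\mathcal K_i\subseteq\mathbb R^{n_i}$ be closed convex cones with $d(\mathcal K_i)\le r_i$, where $n_i,r_i\ge1$. Then*

$$d(\mathcal K_1\times\dots\times\mathcal K_q)\le1+\sum_{i=1}^q\left\lfloor\frac{r_i(n_i-1)}{r_i+1}\right\rfloor .$$

*Proof:* Take a rigid sequence of length $\ell$ for the product. Each of its $\ell-1$ indices is blocked in some factor. Fix a factor $\mathcal K_i$, let $I$ be the set of indices blocked there, and assume $I\ne\emptyset$. Below, $w_j$ and $\mathcal F_j$ denote the components in this factor.

If $\{a,\dots,a+p-1\}\subseteq I$, then $w_a,\dots,w_{a+p-1}$ is rigid for the face $\mathcal F_{a-1}$. Lemma 2.2 gives $p\le r_i$. Thus $I$ has at least $|I|/r_i$ maximal intervals, and

$$|I\cup(I+1)|\ge|I|(1+1/r_i).$$

By Lemma 2.1, the vectors $w_j$ with $j\in I\cup(I+1)$ are linearly independent, and they vanish on the nonzero face $\mathcal F_{1+\max I}$. There are therefore at most $n_i-1$ of them. Hence $|I|\le r_i(n_i-1)/(r_i+1)$, and we sum over $i$. □

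A *segment of weight $\nu\ge1$* consists of $\nu+1$ consecutive vectors of a reduction sequence such that the $\nu$ indices between them are blocked and the last step is void. The next lemma links segments in different factors, in the manner of the examples in [6, 13].

**Lemma 2.4.** *Suppose that a pointed closed convex cone $\mathcal K$ has a reduction sequence made of successive segments of total weight $\beta\ge1$. Then $d(\mathcal K^q)\ge q\beta+1$ for $q\ge2$.*

*Proof:* Perform the first segment in factors $1,\dots,q$ in turn, then the second segment in factors $1,\dots,q$, and so on. Let the last step of each segment coincide with the first step of the next one, which belongs to a different factor. Use the zero vector in idle factors.

This gives a reduction sequence of length $q\beta+1$ in which every index is blocked. All steps before the last are therefore valid. At the last step, factor 1 is idle. Its current face is pointed, and it is nonzero by Lemma 2.1. We may thus replace its zero vector by one that gives a valid step. The resulting sequence is rigid. □

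## 3. A spectrahedral cone that needs one step

Let $k\ge1$. For $x=(s_0,s_1,\eta_1,\dots,s_k,\eta_k)\in\mathbb R^{2k+1}$, put $\zeta_j=s_j+\mathrm i\eta_j$ and define

$$M(x)=\begin{pmatrix}s_0&\zeta_1&&\\ \bar\zeta_1&s_1&\ddots&\\ &\ddots&\ddots&\zeta_k\\ &&\bar\zeta_k&s_k\end{pmatrix},\qquad \mathcal J_k=\{x\mid M(x)\succeq0\}.$$

Separating real and imaginary parts gives a real linear matrix inequality of order $2k+2$. The cone is pointed, and $\mathcal J_1$ is linearly isomorphic to the second-order cone in $\mathbb R^3$. Writing $M(x)$ as a sum of $2\times2$ blocks shows that

$$s_j\ge0\ \ (0\le j\le k),\quad 4|\zeta_j|^2\le s_{j-1}s_j\ \ (1\le j\le k)\quad\Longrightarrow\quad x\in\mathcal J_k.\tag{6}$$

Strict inequalities give $M(x)\succ0$, as happens for $s_j=5^{-j}$, $\eta_j=0$. Consequently $\operatorname{int}\mathcal J_k=\{x\mid M(x)\succ0\}$.

Let $M_m(x)$ be the leading block with indices $0,\dots,m$. If $x\in\mathcal J_k$ and $s_j=0$, then row $j$ of $M(x)$ vanishes, so $s_{j+1}=0$ as well. Hence $s_{m+1}$ exposes a copy of $\mathcal J_m$, which we identify with $\mathcal J_m$. Here $\mathcal J_0=\mathbb R_+$. Also, $s_0>0$ on $\mathcal J_k\setminus\{0\}$.

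The pivots of $M(x)$ are $p_0=s_0$ and $p_j=s_j-|\zeta_j|^2/p_{j-1}$.

**Lemma 3.1.** *If $M(x)\succ0$, then $p_j\le|\zeta_j|\le p_{j-1}$ for $j\ge1$, and $p_m\le(m+1)^2\lambda_{\min}(M_m(x))$ for all $m$.*

*Proof:* Since $p_j>0$, we have $|\zeta_j|^2<s_jp_{j-1}\le|\zeta_j|p_{j-1}$. Also $p_j\le s_j\le|\zeta_j|$.

Write $M_m(x)=L\operatorname{diag}(p_0,\dots,p_m)L^*$, where $L$ is unit lower bidiagonal with subdiagonal entries $\bar\zeta_j/p_{j-1}$. These have modulus at most one, and so do all entries of $L^{-1}$. Therefore $\|M_m(x)^{-1}\|\le(m+1)^2/p_m$. □

We write $\lesssim$ for an inequality up to a positive constant independent of $x$. For a face $\mathcal F$, set $\delta_{\mathcal F}(x)=\operatorname{dist}(x,\operatorname{span}\mathcal F)$ and

$$\pi_{\mathcal F}(x)=\begin{cases}\lambda_{\min}(M_m(x))&\text{if }\mathcal F=\mathcal J_m,\ m\ge1,\\ \|x\|&\text{if }\dim\mathcal F\le1.\end{cases}$$

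The next lemma will show that these cases cover all faces. The essential feature of its estimate is the factor $\pi_{\mathcal G}(x)$, which can be much smaller than $\|x\|$.

**Lemma 3.2.** *Let $u\in\mathcal J_k^*\setminus\{0\}$ and $\mathcal G=\mathcal J_k\cap u^\perp$. Then $\mathcal G$ is $\{0\}$, a ray, or $\mathcal J_l$ with $l<k$. For $x\in\mathcal J_k$,*

$$\lambda_{\min}(M(x))\lesssim u^Tx,\qquad \delta_{\mathcal G}(x)^2\lesssim (u^Tx)\,\pi_{\mathcal G}(x).\tag{7}$$

*Proof:* Choose $e$ with $0\prec M(e)\preceq I$. Then $x-\lambda_{\min}(M(x))e\in\mathcal J_k$ and $u^Te>0$. This proves the first inequality. If $\mathcal G=\{0\}$, then $\|x\|\lesssim u^Tx$ by compactness, which proves the second.

Assume $\mathcal G\ne\{0\}$. Choose $\hat x\in\operatorname{relint}\mathcal G$, and let $l$ be the last index with $\hat s_l>0$. Since $M(e)\succ0$, conic duality gives a Hermitian $W\succeq0$ with $u^Tx=\operatorname{tr}(WM(x))$ for all $x$. Its leading block $W_l$ satisfies $W_lM_l(\hat x)=0$. By continuity it suffices to prove the estimates below for $M(x)\succ0$. When $l<k$, let $T$ be the block of $M(x)$ with indices $l+1,\dots,k$.

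*Case 1: $M_l(\hat x)\succ0$.* Then $\hat x\in\operatorname{relint}\mathcal J_l$, so $\mathcal G=\mathcal J_l$ and $l<k$. Rows $0,\dots,l$ of $W$ vanish. We have $W_{l+1,l+1}>0$, since otherwise $u$ would vanish on $\mathcal J_{l+1}$.

The Schur complement of $M_l(x)$ is obtained from $T$ by subtracting $|\zeta_{l+1}|^2/p_l$ from its first diagonal entry. It is positive definite, so

$$u^Tx\ge W_{l+1,l+1}\,|\zeta_{l+1}|^2/p_l .$$

By Lemma 3.1, $\delta_{\mathcal G}(x)^2\le k|\zeta_{l+1}|^2$ and $p_l\lesssim\pi_{\mathcal G}(x)$. This proves (7).

*Case 2: $M_l(\hat x)$ is singular.* Then $l\ge1$, and $\hat\zeta_1,\dots,\hat\zeta_l$ are nonzero. A null vector of this tridiagonal matrix whose last entry is zero must be zero. Hence $M_{l-1}(\hat x)\succ0$, and the kernel of $M_l(\hat x)$ is spanned by one vector $z$. Thus $W_l=\omega zz^*$. Here $\omega>0$, since otherwise $\mathcal G=\mathcal J_l$, whereas $\hat x\notin\operatorname{relint}\mathcal J_l$.

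Let $E$ be the matrix of order $l+1$ whose only nonzero entry is $E_{ll}=1$. We claim that the real linear map

$$\Lambda(y,\theta)=(M_l(y)-\theta E)z\qquad(y\in\mathbb R^{2l+1},\ \theta\in\mathbb R)$$

has kernel $\mathbb R(\hat x,0)$. The pivots of $M_l(\hat x)$ satisfy $\hat p_0,\dots,\hat p_{l-1}>0=\hat p_l$. The triangular factorization shows that all entries of $z$ are nonzero and that

$$\rho_j:=-\frac{z_j}{z_{j-1}}=\frac{\hat p_{j-1}}{\hat\zeta_j},\qquad \operatorname{Re}\rho_j=\frac{\hat p_{j-1}\hat s_j}{|\hat\zeta_j|^2}\quad\begin{cases}>1&(1\le j<l),\\=1&(j=l).\end{cases}$$

Suppose $\Lambda(y,\theta)=0$, and write $s_j,\zeta_j$ for the entries of $M_l(y)$. The last row reads $\bar\zeta_l=(s_l-\theta)\rho_l$, and its real part gives $\theta=0$. After subtracting a multiple of $\hat x$, we may assume $s_l=0$, so that $\zeta_l=0$. If $1\le j<l$ and $\zeta_{j+1}=0$, then row $j$ reads $\bar\zeta_j=s_j\rho_j$. Its real part forces $s_j=0$, and so $\zeta_j=0$. Finally, row $0$ gives $s_0=0$. The claim follows.

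Return to $x$ with $M(x)\succ0$. If $l<k$, the Schur complement of $T$ has the form $N=M_l(x)-\theta E\succ0$, where

$$\theta=|\zeta_{l+1}|^2(T^{-1})_{l+1,l+1}\ge|\zeta_{l+1}|^2/s_{l+1}\ge|\zeta_{l+1}|.$$

If $l=k$, put $N=M(x)$ and $\theta=0$. In both cases $M(x)\succeq\operatorname{diag}(N,0)$, so $u^Tx\ge\omega z^*Nz$. Let $y$ be the first $2l+1$ coordinates of $x$. Lemma 3.1 and the claim give

$$\operatorname{dist}(x,\mathbb R\hat x)^2\lesssim\operatorname{dist}(y,\mathbb R\hat x)^2+\theta^2\lesssim\|Nz\|^2\le\|N\|\,z^*Nz\lesssim\|x\|\,u^Tx .$$

The inequality between the outer terms extends to all of $\mathcal J_k$. It shows that $\mathcal G$ is a ray and proves (7). □

Every face other than $\mathcal J_k$ lies in one of these exposed faces. By induction, the faces of $\mathcal J_k$ are $\{0\}$, its extreme rays, and $\mathcal J_1,\dots,\mathcal J_k$. In particular, a chain contains at most $k$ faces other than $\{0\}$ and $\mathcal J_k$.

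**Lemma 3.3.** *Let $\mathcal F$ be a face of $\mathcal J_k$, let $w\in\mathcal F^*$, and put $\mathcal G=\mathcal F\cap w^\perp$. There are $\alpha,C>0$ such that the following hold for $x\in\mathcal J_k$, with $R=|w^Tx|+\delta_{\mathcal F}(x)$.*

(i) *$w^Tx\ge-C\delta_{\mathcal F}(x)$.*

(ii) *If $\mathcal G\ne\mathcal F$, then $w^Tx\ge\alpha\pi_{\mathcal F}(x)-C\delta_{\mathcal F}(x)$. In particular, $\pi_{\mathcal F}(x)\lesssim R$.*

(iii) *If $\mathcal G\ne\mathcal F$, then $\delta_{\mathcal G}(x)^2\lesssim R(\pi_{\mathcal G}(x)+R)$. If in addition $\mathcal G=\{0\}$, then $\|x\|\lesssim R$.*

*Proof:* There is a linear projection $x\mapsto x'$ onto $\operatorname{span}\mathcal F$ that maps $\mathcal J_k$ into $\mathcal F$. For $\mathcal F=\mathcal J_m$ take truncation. For $\mathcal F=\mathbb R_+\hat x$ take $x'=(s_0/\hat s_0)\hat x$, and for $\mathcal F=\{0\}$ take $x'=0$. Then $\|x-x'\|\lesssim\delta_{\mathcal F}(x)$ and $0\le w^Tx'\lesssim R$. This gives (i).

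Let $\mathcal G\ne\mathcal F$. If $\mathcal F$ is a ray, then $w^Tx'$ is a positive multiple of $\|x'\|$, and (ii) and (iii) follow. If $\mathcal F=\mathcal J_m$ with $m\ge1$, apply Lemma 3.2 to $x'\in\mathcal J_m$, using $\pi_{\mathcal F}(x')=\pi_{\mathcal F}(x)$ and $\pi_{\mathcal G}(x')\le\pi_{\mathcal G}(x)$. For $\mathcal G=\{0\}$, the first estimate in (iii) reads $\|x\|^2\lesssim R(\|x\|+R)$, which implies the second. □

**Theorem 3.4.** *For $k\ge1$ we have $d(\mathcal J_k)=1$, and $d(\mathcal J_k^q)=qk+1$ for all $q\ge2$.*

*Proof:* Let $w_1,w_2$ be two valid steps for $\mathcal J_k$, and put $\mathcal F=\mathcal J_k\cap w_1^\perp$. By Lemma 3.3(ii) and (7), there are $\alpha,C>0$ with

$$w_2^Tx\ge\alpha\pi_{\mathcal F}(x)-C\sqrt{(w_1^Tx)\,\pi_{\mathcal F}(x)}\ge-\frac{C^2}{4\alpha}\,w_1^Tx\qquad(x\in\mathcal J_k).$$

So index 1 is not blocked, and Lemma 2.2 gives $d(\mathcal J_k)=1$. Theorem 2.3 now gives $d(\mathcal J_k^q)\le qk+1$.

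For the reverse inequality, consider the functionals

$$s_k,\ -\eta_k,\ s_{k-1},\ -\eta_{k-1},\ \dots,\ s_1,\ -\eta_1.$$

The functional $s_j$ reduces $\mathcal J_j$ to $\mathcal J_{j-1}$, after which $-\eta_j$ is void. Extend a point of $\operatorname{relint}\mathcal J_{j-1}$ by $s_j=\tau^2$ and $\eta_j=\tau\sqrt{p_{j-1}}/2$. For small $\tau>0$ the new pivot is positive. For any fixed $\lambda$, we also have $-\eta_j+\lambda s_j<0$ for small $\tau$. Thus the sequence consists of $k$ segments of weight one, and Lemma 2.4 applies. □

**Example 3.5.** For $(x,x')\in\mathcal J_k\times\mathcal J_k$, the construction gives the $2k+1$ equations

$$s_k=0,\quad s_k'=\eta_k,\quad s_{k-1}=\eta_k',\quad s'_{k-1}=\eta_{k-1},\quad\dots,\quad s_1'=\eta_1,\quad s_0=\eta_1'.$$

They make the sequence $s_k,s_k',s_{k-1},\dots,s_0,s_0'$ log-convex. Its initial zero propagates as in the Hankel argument of [14, Lemma 4.6]. Every run of FRA discovers these zeros one at a time.

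## 4. Error bounds for the powers of $\mathcal J_k$

Taking one square root for each of $qk$ steps would give the exponent $2^{-qk}$. The true exponent is larger when $k\ge2$. The reason is that the factor $\pi_{\mathcal G}$ in Lemma 3.3(iii) is controlled, through part (ii), by the *next* valid step in the same copy of $\mathcal J_k$.

**Theorem 4.1.** *For all $k,q\ge1$, with $f_t$ as in (4),*

$$\gamma(\mathcal J_k^q)=\frac1{2f_{qk}},$$

*and (3) holds with this exponent for every feasible problem over $\mathcal J_k^q$.*

For $q=1,2,3$ and $t\ge1$ we have $f_t=1$, $f_t=t$ and $f_t=\mathrm{Fib}_{t+2}-1$, respectively. For $k=1$ we recover the exponent $2^{-q}$ familiar for $q$ second-order cones [5, 7].

The sequence $f_t$ is nondecreasing, and it is strictly increasing on $t\ge0$ if $q\ge2$. Subtracting consecutive instances of (4) gives

$$f_{t+1}+f_{t+1-q}=2f_t\qquad(t\ge1).\tag{8}$$

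The following lemma shows that visiting the factors cyclically is the worst order.

**Lemma 4.2.** *Let $i_1,\dots,i_T\in\{1,\dots,q\}$ with $T\ge1$, let $a_0\ge\dots\ge a_T\ge0$, and let $C\ge0$. Denote by $t'$ the first index after $t$ with $i_{t'}=i_t$. Suppose that, for $1\le t\le T$,*

$$2a_t\ge\begin{cases}a_{t-1}+a_{t'-1}-C&\text{if }t'\text{ exists},\\ a_{t-1}-C&\text{otherwise.}\end{cases}$$

*Then $a_0\le2f_T(a_T+TC)$.*

*Proof:* Put $b_t=a_{t-1}-a_t$ and $D=a_T+TC$. The two hypotheses become

$$b_t\le C+\sum_{t<l<t'}b_l,\qquad b_t\le C+a_T+\sum_{l>t}b_l,$$

respectively. Let $S_t$ be the sum of the $b_l$ with $l\ge t$ and $i_l=i_t$. Adding the inequalities for these $l$ gives

$$S_t\le D+\sum_{l>t,\ i_l\ne i_t}b_l .$$

Grouped by the value of $i_l$, the last sum consists of at most $q-1$ terms $S_l$ with distinct indices $l>t$. Since $f$ is nondecreasing, backward induction and (4) yield $S_t\le Df_{T+1-t}$.

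In the same way, $a_0-a_T$ is a sum of at most $q$ terms $S_l$ with distinct indices. Hence $a_0\le D(1+f_T+\dots+f_{T-q+1})=2Df_T$. □

*Proof of Theorem 4.1:* Put $\mathcal K=\mathcal J_k^q$ and $\gamma=1/(2f_{qk})$.

*The error bound.* Fix $\mathcal A$ and a run $w_1,\dots,w_\ell$ of FRA with faces $\mathcal F_j=\prod_i\mathcal F_j^i$ and $\mathcal F_\ell=\mathcal K_{\min}$. After projecting onto $\mathcal K$, it suffices to treat $x=(x^1,\dots,x^q)$ in a bounded subset of $\mathcal K$ with $\varepsilon=\operatorname{dist}(x,\mathcal A)>0$. Define

$$\delta_j^i=\delta_{\mathcal F_j^i}(x^i),\qquad R_j^i=|(w_j^i)^Tx^i|+\delta_{j-1}^i,$$

$$\Delta_0=\varepsilon,\qquad\Delta_j=\max\bigl(\{\Delta_{j-1}\}\cup\{\delta_j^i\mid\mathcal F_j^i\ne\{0\}\}\bigr).$$

We claim that, for all $i$ and $j\ge1$,

$$R_j^i\lesssim\Delta_{j-1},\qquad\delta_j^i\lesssim\Delta_j.\tag{9}$$

We argue by induction, starting from $\delta_0^i=0$. The sum $\sum_i(w_j^i)^Tx^i$ is $O(\varepsilon)$ because $w_j\in\mathcal A^\perp$. By Lemma 3.3(i), each term is at least $-O(\Delta_{j-1})$. So each term has modulus $O(\Delta_{j-1})$, which is the first estimate. The second holds by definition if $\mathcal F_j^i\ne\{0\}$. Otherwise it follows from the induction hypothesis or from Lemma 3.3(iii).

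Let $j_1<\dots<j_T$ be the indices at which $\Delta_j$ increases strictly. Put $D_0=\varepsilon$ and $D_t=\Delta_{j_t}$, and choose a factor $i_t$ that attains the maximum defining $D_t$. At step $j_t$, this factor passes to a strictly smaller nonzero face. Each factor can do so at most $k$ times, so $T\le qk$.

Let $\pi$ be the value of $\pi_{\mathcal G}(x^{i_t})$ for $\mathcal G=\mathcal F_{j_t}^{i_t}$. Lemma 3.3(iii) and (9) give

$$D_t^2\lesssim D_{t-1}(\pi+D_{t-1}).$$

Suppose $t'$ exists, in the notation of Lemma 4.2. The next valid step $j$ in factor $i_t$ then satisfies $j\le j_{t'}$. Lemma 3.3(ii) gives $\pi\lesssim R_j^{i_t}\lesssim D_{t'-1}$. If $t'$ does not exist, we use only that $\pi$ and $D_{t-1}$ are bounded. Therefore

$$D_t^2\lesssim D_{t-1}D_{t'-1}\ \text{ if }t'\text{ exists},\qquad D_t^2\lesssim D_{t-1}\ \text{ otherwise}.$$

The indices $j_t$ and $i_t$ depend on $x$. The constants do not, since only finitely many faces and vectors are involved.

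Let $\rho$ be a uniform upper bound for all $\Delta_j$, and apply Lemma 4.2 to $a_t=\log(\rho/D_t)$. Since $f_T\le f_{qk}$, we obtain $D_T\lesssim\varepsilon^\gamma$. This also holds trivially if $T=0$. By (9),

$$\operatorname{dist}(x,\operatorname{span}\mathcal K_{\min})\lesssim\varepsilon^\gamma .$$

By linear algebra, there is $y\in\mathcal A\cap\operatorname{span}\mathcal K_{\min}$ with $\|x-y\|\lesssim\varepsilon^\gamma$. The projections in the proof of Lemma 3.3 give $x'\in\mathcal K_{\min}$ with $\|x-x'\|\lesssim\varepsilon^\gamma$. Fix $\hat x\in\mathcal A\cap\operatorname{relint}\mathcal K_{\min}$. For some $0\le\mu\lesssim\|y-x'\|$ we have $\mu\hat x+y-x'\in\mathcal K_{\min}$. Then $(y+\mu\hat x)/(1+\mu)$ lies in $\mathcal A\cap\mathcal K$, within $O(\varepsilon^\gamma)$ of $x$.

*Sharpness.* For $q=1$, take $\mathcal A=\{s_1=0\}$ and $x=(1,\tau^2,\tau/4,0,\dots,0)$. By (6), $x\in\mathcal J_k$ for small $\tau>0$. Its distance to $\mathcal A$ is $\tau^2$, and its distance to $\mathcal A\cap\mathcal J_k$ is at least $\tau/4$.

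Let $q\ge2$ and $T=qk$. For $t=q\nu+i$ with $0\le\nu\le k$ and $1\le i\le q$, let $\sigma_t$ denote the coordinate $s_{k-\nu}$ of factor $i$. For $t\le T$, let $\theta_t$ denote the coordinate $\eta_{k-\nu}$ of that factor. Define $\mathcal A$ by

$$\sigma_1=0,\qquad\sigma_{t+1}=4\theta_t\quad(1\le t<T).$$

On $\mathcal K$, $\sigma_t=0$ implies $\theta_t=0$. Thus $\theta_T=0$ on $\mathcal A\cap\mathcal K$. Define $x(\tau)$ by

$$\sigma_t=\tau^{2f_{T+1-t}}\quad(1\le t\le T+q),\qquad\theta_t=\tfrac14\sqrt{\sigma_t\sigma_{t+q}}\quad(1\le t\le T).$$

For $t\le T$ we have $\sigma_t/\sigma_{t+q}\to0$ as $\tau\downarrow0$, so (6) gives $x(\tau)\in\mathcal K$ for small $\tau$. By (8), this point satisfies every equation of $\mathcal A$ except $\sigma_1=0$. Hence

$$\operatorname{dist}(x(\tau),\mathcal A)\le\tau^{2f_T},\qquad\operatorname{dist}(x(\tau),\mathcal A\cap\mathcal K)\ge\theta_T=\tau/4.$$

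No exponent larger than $\gamma$ is possible. □

## 5. Cones attaining the bound for every $r$

Theorem 3.4 settles (5) for $r=1$ and odd $n\ge3$. For general $r$, we add a segment of weight $r$ to a given cone, using $r+1$ new dimensions and keeping $d$ at most $r$.

In the next two statements, $\mathcal K\subset\mathbb R^n$ is a *proper* cone, meaning closed, convex, pointed and full-dimensional. We first define a function that replaces the last pivot of Section 3.

Let $S$ be the set of unit vectors in $\mathcal K^*$. Let $U_1=S,U_2,U_3,\dots$ be nonempty relatively open sets forming a base for the topology of $S$, with repetitions allowed. Put

$$m_a(x)=\inf_{u\in U_a}u^Tx,\qquad\psi(x)=\sum_{a\ge1}\frac{2^{-a}}{m_a(x)}\quad(x\in\operatorname{int}\mathcal K).$$

Let $h=1/\psi$ on $\operatorname{int}\mathcal K$ and $h=0$ on the boundary. Then $m_1\le h\le2m_1$ on $\mathcal K$. For $u\in\mathcal K^*$, define

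$$g(u)=\inf\{u^Ty\mid y\in\mathcal K,\ h(y)=1\}.$$

We have $u^Tx\ge g(u)h(x)$ on $\mathcal K$, and $g(u)\ge\|u\|/2$.

**Lemma 5.1.** *The function $h$ is continuous, concave and positively homogeneous on $\mathcal K$. For $u\in\mathcal K^*\setminus\{0\}$ and $\mathcal G=\mathcal K\cap u^\perp$, the following hold.*

(i) *The infimum defining $g(u)$ is attained at no more than one point.*

(ii) *For $u'\in\mathcal K^*\setminus\mathcal G^\perp$ and $\varepsilon>0$, there is $\lambda\ge0$ such that*

$$h(x)\le\varepsilon\,u'^Tx+\lambda\bigl(u^Tx-g(u)h(x)\bigr)\qquad(x\in\mathcal K).$$

*Proof:* Each $m_a$ is concave and positively homogeneous, so $\psi$ is convex. Equality in the midpoint inequality for $y,y'$ forces $m_a(y)=m_a(y')$ for every $a$. Letting $U_a$ shrink to a point shows that $y-y'$ is orthogonal to $S$. Since $S$ spans $\mathbb R^n$, the function $\psi$ is strictly convex.

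The function $h$ is positively homogeneous, and $\{h\ge1\}$ is convex. It is continuous at the boundary because $h\le2m_1$. These facts give the first assertion.

The midpoint of two distinct minimizers in (i) would have $h>1$. Rescaling it would give a value below $g(u)$. This proves (i).

For (ii), we may assume $\|u'\|=1$. If the assertion fails, there are $y_i$ with

$$h(y_i)=1,\qquad u'^Ty_i\le1/\varepsilon,\qquad u^Ty_i\to g(u).$$

Choose $z\in\mathcal G$ with $u'^Tz>0$, and then $a$ with $u'\in U_a$ and $m_a(z)>0$. We have $m_a(y_i)\le1/\varepsilon$ and $m_a(y_i+z)\ge m_a(y_i)+m_a(z)$. No term of $\psi$ increases when $z$ is added. Hence $\psi(y_i+z)\le1-\delta$ for some $\delta>0$ independent of $i$. It follows that

$$g(u)\le\psi(y_i+z)\,u^T(y_i+z)\le(1-\delta)\,u^Ty_i\longrightarrow(1-\delta)g(u),$$

which contradicts $g(u)>0$. □

**Proposition 5.2.** *For every proper cone $\mathcal K\subset\mathbb R^n$ and every $r\ge1$, there is a proper cone $\mathcal K^+\subset\mathbb R^{n+r+1}$ such that $d(\mathcal K^+)\le\max\{d(\mathcal K),r\}$ and a segment of weight $r$ reduces $\mathcal K^+$ to $\mathcal K\times\{0\}$.*

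*Proof:* Let $e_0,\dots,e_r$ be the standard basis of $\mathbb R^{r+1}$. For $1\le j\le r$, let $B_j$ be the closed disk in $\operatorname{span}(e_{j-1},e_j)$ with center $e_j$ and radius one. Put $P_j=\operatorname{conv}(\{0\}\cup B_1\cup\dots\cup B_j)$ and $P=P_r$.

A face of $P$ is the convex hull of its intersections with the disks. Each intersection is empty, a point, or the whole disk. Thus a face containing $0$ is the convex hull of $0$ and some of the disks. A face missing $0$ is the convex hull of at most $r$ points.

For a face $\Phi$ of $P$ containing $0$, define

$$\mathcal K[\Phi]=\{(x,\xi)\mid x\in\mathcal K,\ \xi\in h(x)\Phi\},\qquad\mathcal K^+=\mathcal K[P].$$

By Lemma 5.1 these are closed convex cones, and $\mathcal K^+$ is proper. The definition of $g$ gives

$$(u,v)\in\mathcal K[\Phi]^*\iff u\in\mathcal K^*\ \text{ and }\ g(u)+v^T\xi\ge0\ \ (\xi\in\Phi).\tag{10}$$

The vector $(0,e_j)$ reduces $\mathcal K[P_j]$ to $\mathcal K[P_{j-1}]$. The minimum of $e_{j-1}+\lambda e_j$ on $B_j$ is $\lambda-\sqrt{1+\lambda^2}<0$. Therefore $(0,e_r),\dots,(0,e_0)$ is the required segment.

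Now let $w_j=(u_j,v_j)$, $1\le j\le\ell$, be rigid for $\mathcal K^+$, with $\ell\ge2$. We bound $\ell$ in three cases.

*Case 1: $u_1=0$.* Suppose $u_1=\dots=u_j=0$. Then $\mathcal F_i=\mathcal K[\Phi_i]$ for $i\le j$, where $\Phi_0=P$ and $\Phi_i=\Phi_{i-1}\cap v_i^\perp$. Assume $j<\ell$ and $u_{j+1}\ne0$.

The affine function $\phi(\xi)=g(u_{j+1})+v_{j+1}^T\xi$ is nonnegative on $\Phi_j$ and positive at $0$. On each disk contained in $\Phi_{j-1}$ but not in $\Phi_j$, the functional $v_j$ is positive except at $0$. By (F3), $\phi+\lambda v_j\ge0$ on $\Phi_{j-1}$ for large $\lambda$. By (10), index $j$ is then not blocked, a contradiction.

So all $u_j$ vanish. Every step removes a disk, and $\ell\le r$.

In the remaining cases $u_1\ne0$. Put $\mathcal G=\mathcal K\cap u_1^\perp$. By (10), on $\mathcal K^+$ we have

$$w_1^T(x,\xi)\ge u_1^Tx-g(u_1)h(x)\ge0.\tag{11}$$

*Case 2: $\mathcal G=\{0\}$.* A nonzero $(x,\xi)\in\mathcal F_1$ satisfies $g(u_1)h(x)=u_1^Tx>0$. By Lemma 5.1(i), the point $x/h(x)$ is uniquely determined. The point $\xi/h(x)$ lies in the face of $P$ on which $v_1$ takes the value $-g(u_1)$, and this face misses $0$. Hence $\dim\mathcal F_1\le r$. Valid steps lower the dimension, and $\mathcal F_\ell\ne\{0\}$ by Lemma 2.1. Thus $\ell\le r$.

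*Case 3: $\mathcal G\ne\{0\}$.* Apply Lemma 5.1(ii) with $u'\in\operatorname{int}\mathcal K^*$ and arbitrarily small $\varepsilon$. With (11), it shows that $h(x)=0$ on $\mathcal F_1$. Hence $\mathcal F_1=\mathcal G\times\{0\}$. It follows that $u_1,\dots,u_\ell$ is a reduction sequence for $\mathcal K$ with valid steps, whose indices $2,\dots,\ell-1$ are blocked.

Suppose its index 1 is not blocked, say $u'=u_2+\mu u_1\in\mathcal K^*$. Since step 2 is valid, $u'\notin\mathcal G^\perp$. As $P$ is bounded, there is $C>0$ with

$$(w_2+\mu w_1)^T(x,\xi)\ge u'^Tx-Ch(x)\quad\text{on }\mathcal K^+ .$$

By Lemma 5.1(ii) with $\varepsilon=1/C$ and by (11), the right side is at least $-C\lambda\,w_1^T(x,\xi)$. This contradicts the rigidity of $w_1,\dots,w_\ell$. So $u_1,\dots,u_\ell$ is rigid, and $\ell\le d(\mathcal K)$. □

**Theorem 5.3.** *For all $n,r\ge1$, there is a closed convex cone $\mathcal K\subseteq\mathbb R^n$ with $d(\mathcal K)\le r$ and*

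$$d(\mathcal K^q)=q\left\lfloor\frac{r(n-1)}{r+1}\right\rfloor+1\qquad\text{for every }q\ge2 .$$

*In particular, (5) holds.*

*Proof:* Write $n-1=a(r+1)+b$ with $0\le b\le r$. Start from $\mathbb R_+$, which has $d=1$, and apply Proposition 5.2 with parameter $r$ a total of $a$ times. If $b\ge2$, apply it once more with parameter $b-1$. If $b=1$, append a zero coordinate, which does not affect rigid sequences.

The resulting pointed cone $\mathcal K\subseteq\mathbb R^n$ has $d(\mathcal K)\le r$. Its segments, taken in the reverse order of construction, have total weight

$$\beta=ar+\max\{b-1,0\}=\lfloor r(n-1)/(r+1)\rfloor .$$

If $\beta\ge1$, Lemma 2.4 gives $d(\mathcal K^q)\ge q\beta+1$. If $\beta=0$, the same inequality holds because $\mathcal K$ is not a subspace. Theorem 2.3 gives the reverse inequality and the upper bound in (5). □

## 6. Concluding remarks

The bounds of [14] and [6] for products of second-order cones are independent of dimension because those cones have short chains of faces. If one assumes only that each factor needs one step, the exact worst case for $q\ge2$ factors in $\mathbb R^n$ is $q\lfloor(n-1)/2\rfloor+1$, and a spectrahedral cone attains it. The lower bound applies to every rule for choosing reducing directions, including FRA-CE and hence conic expansion.

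Two questions remain. We have not shown that the cones of Section 5 can be chosen semialgebraic when $r\ge2$. Also, Theorem 4.1 is exact for the family $\mathcal J_k$, but it does not determine the smallest value of $\gamma(\mathcal K^q)$ among all cones in $\mathbb R^n$ with $d(\mathcal K)=1$ and $\gamma(\mathcal K)=1/2$.
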